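# On the Training of Rounded ReLU Networks with One Hidden Layer: Polynomial Width and Time from Small Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polynomial guarantees that gradient descent fits general data with a two-layer network rely on a large initialization, under which the units hardly move. From a small initialization, where features are learned, the known theorems assume that training converges, modify the algorithm, or need special data such as linearly independent inputs. This paper proves a polynomial guarantee in the feature-learning regime. The units are ReLUs whose kink is rounded in a thin layer, and both layers are trained by plain gradient descent from a Gaussian initialization of any scale $\alpha\le1$. The $N$ inputs in $\mathbb R^n$ are in convex position, as measured by a number $\gamma$, and the labels are arbitrary. The loss falls below $\varepsilon$ with a width and a number of steps polynomial in $N$, $n$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\alpha)$. For random points on a sphere, $1/\gamma=O(N^2)$ in every dimension $n\ge3$. The rounding cannot be omitted: on four points in the plane, the sharp ReLU needs a width or a time exponential in $\log(1/\alpha)$.

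**Keywords:** One hidden layer, training solution, feature learning, global convergence, reserve unit.

## 1 Introduction

The behavior of a two-layer network under back-propagation depends on the size of its initial weights. If they are large, the network stays close to its linearization, and training is well understood. If they are small, the units change direction, merge or die. The loss then passes through plateaus, and it is unclear why a plateau should ever end.

Huang (2024) divides the black box of two-layer ReLU networks into two questions: what mechanism produces the *training solution*, and how training can be controlled deterministically. That paper approaches them by constructing solutions and comparing them with experiments. Here we study the algorithm itself. We identify a mechanism that ends every plateau in polynomial time, and show that both a random and an explicit deterministic initialization supply it.

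The main result is theorem 2. It uses no weight decay, no noise and no hypothesis on the trajectory. The number of inputs may be exponential in the dimension, and the initial scale may be exponentially small.

There are two restrictions. First, the inputs must be in convex position, as distinct unit vectors always are. Second, the kink of each ReLU is rounded in a layer whose thickness is proportional to the norm of the unit; theorem 4 shows that the result is false for the sharp kink. The degrees of our polynomials are large and have not been optimized.

### 1.1 Related Work

Du et al. (2019) and Allen-Zhu et al. (2019) proved global convergence at polynomial width in the lazy regime (Chizat et al., 2019).

In the mean-field regime, Chizat and Bach (2018) showed for smooth 2-homogeneous units that the infinite-width flow, *if it converges*, reaches a global minimizer. Wojtowytsch (2020) and Petit et al. (2026) extended this conditional statement to other activations. Bach and Chizat (2021) point out both that convergence is assumed and that the available width estimates are exponential in the training time. Chizat et al. (2026) obtain rates near the optimum.

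Unconditional results for arbitrary labels have needed restrictive inputs. Chen et al. (2022) treat linearly independent inputs, Boursier et al. (2022) and Town et al. (2026) orthogonal ones, and Dana et al. (2025) nearly orthogonal ones. In all these results the dimension is at least the number of inputs. Boursier and Flammarion (2025) showed that a small initialization can trap sharp ReLU networks at a linear fit. Section 6 adapts their idea.

Other guarantees change the algorithm, by adding noise (Mei et al., 2018) or by continually injecting new units (Wei et al., 2019). The argument of Wei et al. is the closest to ours. From it and from Chizat and Bach (2018) we take the idea that a small mass of well-placed units grows exponentially. Integrated residuals are familiar from diagonal networks (Woodworth et al., 2020). The new point is that the initialization already holds a supply of well-placed units, which is depleted only polynomially fast.

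To our knowledge, no polynomial guarantee was known for unmodified gradient descent from small initialization with arbitrary labels and many more inputs than dimensions.

### 1.2 Road Map of the Paper

**Section 2** treats one unit activated by one input. **Section 3** uses it to construct *reserve units*, which wait until an accumulated residual reaches a prescribed level. **Section 4** proves that a network with enough reserve units is trained successfully, whatever its other units do (theorem 1). **Section 5** applies this to random and deterministic initializations (theorems 2 and 3). **Section 6** gives the lower bound for the sharp ReLU (theorem 4). **Section 7** summarizes the mechanism, and **section 8** poses two problems.

## 2 Motion of a Single Unit

The inputs are $x_1,\dots,x_N\in\mathbb R^n$ with $|x_i|\le1$. A unit has parameters $\theta=(\lambda,w,b)\in\mathbb R^{n+2}$, where $\lambda$ is its output weight. Write $v=(w,b)$, $z_i=w\cdot x_i+b$ and $\sigma(u)=\max\{0,u\}$.

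### 2.1 Rounded ReLUs

**Definition 1 (Rounded ReLU).** Let $\psi$ be a convex function with Lipschitz second derivative, such that $\psi=\sigma$ outside $(-1,1)$ and $\psi'>0$ on $(-1,1)$. For $0<s\le10^{-4}$, the output of the unit $\theta\neq0$ at $x_i$ is
$$\phi_i(\theta)=\lambda\,\tau\,\psi(z_i/\tau),\qquad \tau=s|\theta|,\tag{2.1}$$
and $\phi_i(0)=0$.

Thus $\phi_i$ is positively 2-homogeneous, and it equals $\lambda\sigma(z_i)$ unless $|z_i|<s|\theta|$. An example is given by $\psi''(u)=\max\{0,1-|u|\}$. The letters $C$ and $c$ denote positive constants depending only on $\psi$.

**Lemma 1.** *Put $u=z_i/\tau$, $q=\psi'(u)\in[0,1]$ and $\chi=\psi(u)-uq$. Then*
$$\nabla\phi_i=\tau\psi(u)\,(1,0,0)+\lambda q\,(0,x_i,1)+\lambda s\chi\,\theta/|\theta|,\tag{2.2}$$
$$\|\nabla^2\phi_i\|\le 3|\lambda|\psi''(u)/\tau+4q\le C/s.\tag{2.3}$$
*For $u\ge-1$,*
$$0\le\psi(u)\le(u+1)q,\qquad|\chi|\le3q,\qquad\psi''(u)\le C\sqrt q,\tag{2.4}$$
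*and $\chi=0$ when $|u|\ge1$. Moreover $|\phi_i|\le|\theta|^2$, and $\nabla^2\phi_i$ is $C/s^2$-Lipschitz on convex subsets of $\{|\theta|\ge1/2\}$.*

*Proof.* The first bound in equation 2.4 follows from convexity and $\psi(-1)=0$, and it gives the second. If $\Lambda$ is the Lipschitz constant of $\psi''$, then $0\le\psi'(u-t)\le q-t\psi''(u)+\Lambda t^2/2$ for all $t$. Hence $\psi''(u)^2\le2\Lambda q$.

The function $h=\tau\psi(z_i/\tau)$ satisfies
$$\nabla h=q\nabla z_i+\chi\nabla\tau,\qquad \nabla^2h=\frac{\psi''(u)}{\tau}(\nabla z_i-u\nabla\tau)^{\otimes2}+\chi\nabla^2\tau,$$
where $|\nabla z_i|\le\sqrt2$, $|\nabla\tau|=s$ and $\|\nabla^2\tau\|=s/|\theta|$. Since $\phi_i=\lambda h$, equations 2.2 and 2.3 follow. The Lipschitz bound follows by differentiating once more, using $|\nabla u|\le2/\tau$ for $|u|\le1$. Finally, $|\phi_i|\le|\lambda|(|z_i|+\tau)\le|\theta|^2$. ∎

### 2.2 Orbits Activated by One Input

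Fix $0<\gamma\le1$, put $A=2\sqrt{n/\gamma}$, and assume
$$s\le10^{-4}\gamma^2/n.\tag{2.5}$$
We say that $(\lambda,w)$ *isolates* $x_i$ if
$$1\le\lambda\le2,\qquad|w|\le A,\qquad w\cdot x_j\le w\cdot x_i-\gamma\quad(j\ne i).\tag{2.6}$$

**Lemma 2.** *Let $(\bar\lambda,\bar w)$ isolate $x_i$ and let $Q\ge0$. There is $\bar b$ with $|\bar w\cdot x_i+\bar b|\le\gamma/8$ such that the solution of*
$$\xi'(p)=\nabla\phi_i(\xi(p)),\qquad\xi(0)=(\bar\lambda,\bar w,\bar b),$$
*has the following properties.*

*(a) For all $p\le Q+\gamma/100$, we have $0.8\le\lambda\le2.2$, $|\xi|\le4A$, $|\xi'|\le C$, and $z_j\le-0.4\gamma$ for $j\ne i$.*

*(b) For $Q\le p\le Q+\gamma/100$, we have $z_i\ge\gamma/8$.*

*(c) The Hessian satisfies*
$$\int_{-Q-1}^{Q+\gamma/100}\|\nabla^2\phi_i(\xi(p))\|\,dp\le12\log\bigl(1+C(Q+1)/s\bigr)+2.$$

*Proof.* **Confinement.** Write $z=z_i$ and consider the region
$$\tfrac12<\lambda<3,\qquad|\theta|<5A,\qquad-\tau<z<\gamma/4.$$
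There $\tau\le\gamma/1000$ and $q>0$. By equations 2.2 and 2.4,
$$\bigl|z'-\lambda q(1+|x_i|^2)\bigr|\le3s^2\lambda q.\tag{2.7}$$
So $z$ increases. The same equations give $|dv/dz|\le1.01$ and $|d\lambda/dz|\le0.52$.

Start from any $\bar b$ for which $-\tau<z\le\gamma/8$; then $|\xi(0)|\le2A+3$. In the region, $z$ ranges over an interval of length at most $0.26\gamma$. In either time direction, therefore, $\lambda$ moves by at most $0.14$ and $v$ by at most $0.27\gamma$. In particular, $|\xi|\le4A$ and
$$z_j\le\gamma/8-\gamma+0.27\sqrt2\,\gamma\le-0.4\gamma.$$
Points with $z=-\tau$ are stationary and cannot be reached. Thus the bounds in (a) hold for all negative times, and for positive times until $z=\gamma/4$.

**Choice of the bias.** Homogeneity gives $|\theta|'=2\phi_i/|\theta|$. Together with equation 2.7, this yields
$$\frac{\lambda q}{2\tau}\le u'\le\frac{3\lambda q}{\tau}\qquad\text{when }|u|\le1.\tag{2.8}$$
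Hence $q$ is nondecreasing, and $z$ reaches $\gamma/8$ transversally in finite time. This time is continuous in $\bar b$. It is zero when the initial value of $z$ is $\gamma/8$, and it tends to infinity as the initial point approaches the stationary point with $z=-\tau$. Choose $\bar b$ so that it equals $Q$. Since $0<z'\le5$, both (a) and (b) follow.

**The Hessian.** By equations 2.4 and 2.8 and the bound $\lambda/\tau\le1/s$, we have $|(q^{-1/2})'|\le C/s$. Since $q(Q)=1$,
$$q(-Q-1)^{-1/2}\le1+C(Q+1)/s.$$
Equations 2.3 and 2.8 give $\|\nabla^2\phi_i\|\le6(\log q)'+4q$, and equation 2.7 gives $\int4q\,dp\le2$. Integrating proves (c). ∎

### 2.3 Ideas for Generalization

Two facts carry over to the whole network.

(a) In continuous time, a unit activated only by $x_i$ moves back and forth along one orbit. Its position depends only on the accumulated residual at $x_i$, however irregular the residual is.

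(b) A unit can wait for an accumulated residual of any size $Q$, and by lemma 2(c) its sensitivity to perturbations is only polynomial in $Q$.

## 3 Reserve Units

### 3.1 Definition of Reserve Units

Fix a bound $B$, a time $T$ and a step size $\eta$, and write $\phi=(\phi_1,\dots,\phi_N)$. A sequence $r_0,\dots,r_{k-1}\in\mathbb R^N$ *drives* a unit by
$$\theta_{l+1}=\theta_l+\eta\nabla(r_l\cdot\phi)(\theta_l).\tag{3.1}$$
Its accumulated values are $\rho_l=\eta(r_0+\dots+r_{l-1})$.

**Definition 2 (Reserve unit).** Let $P\ne0$. The sequence *reaches the level $P$ at $x_i$* if $k\eta\le2T$, all $|r_l|\le B$, $\rho_{k,i}=P$, and $|\rho_{l,i}|\le|P|$ for $l\le k$. We call $\theta_0$ a *reserve unit for $(i,P)$* if every such sequence drives it to a point with
$$\phi_j(\theta_k)=0\ \ (j\ne i),\qquad \operatorname{sign}(P)\,\phi_i(\theta_k)\ge\frac{|\theta_k|^2}B,\qquad|\theta_k|^2\ge\frac{|\theta_0|^2}B.\tag{3.2}$$

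By homogeneity, a positive multiple of a reserve unit is again one. Changing the sign of $\lambda$ turns a reserve unit for $(i,P)$ into one for $(i,-P)$.

### 3.2 Construction of Reserve Units

Let $C_0\ge10$ be a sufficiently large constant depending only on $\psi$, and assume
$$B\ge C_0N/s^2,\qquad T\ge B^{30},\qquad0<\eta\le T^{-100}.\tag{3.3}$$

**Proposition 1.** *Assume equations 2.5 and 3.3. Let $0\le Q\le2BT$, and let $\xi$ be an orbit from lemma 2. Every $\theta_0$ with $|\theta_0-\xi(0)|<T^{-50}$ is a reserve unit for $(i,P)$ whenever $Q<P\le Q+\gamma/100$.*

*Proof.* Put $H(p)=\nabla^2\phi_i(\xi(p))$, and let $Y'=HY$ with $Y(0)=I$. By lemma 2(c),
$$\|Y(p)\|,\ \|Y(p)^{-1}\|\le e^2(B^3T)^{12}\le T^{14}\qquad(|p|\le P).$$
Take a sequence that reaches $P$ at $x_i$. Write $p_l=\rho_{l,i}$, $h_l=\eta r_{l,i}$ and $\omega=T^{-50}$, and define
$$e_l=\theta_l-\xi(p_l),\qquad d_l=Y(p_l)^{-1}e_l.$$
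We prove by induction that $|d_l|\le2\omega$.

This bound implies $|e_l|\le\gamma/100$. By lemma 2(a), $z_j<-\tau$ at $\theta_l$ for every $j\ne i$. So equation 3.1 reduces to $\theta_{l+1}=\theta_l+h_l\nabla\phi_i(\theta_l)$. Taylor's formula and lemma 1 give
$$e_{l+1}=(I+h_lH(p_l))e_l+O\bigl(s^{-2}(|h_l||e_l|^2+h_l^2)\bigr),$$
$$Y(p_{l+1})=(I+h_lH(p_l))Y(p_l)+O\bigl(s^{-2}T^{14}h_l^2\bigr).$$
The first-order terms cancel in $d_{l+1}-d_l$, leaving
$$|d_{l+1}-d_l|\le T^{43}\bigl(|h_l||d_l|^2+h_l^2\bigr).$$
Now $\sum|h_l|\le2BT\le T^2$ and $\sum h_l^2\le\eta T^3$. The total change of $d_l$ is therefore at most $T^{43}(4T^2\omega^2+\eta T^3)\le\omega$, which closes the induction.

Thus $\theta_k$ is within $\gamma/100$ of $\xi(P)$. At $\theta_k$ we have $\lambda\ge1/2$, $z_i\ge\gamma/10>\tau$, $|\theta_k|\le5A$, and $z_j<-\tau$ for $j\neq i$. Consequently
$$\frac{\phi_i(\theta_k)}{|\theta_k|^2}\ge\frac{\gamma^2}{2000n},\qquad\frac{|\theta_k|^2}{|\theta_0|^2}\ge\frac{\gamma}{400n}.$$
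Both bounds exceed $1/B$. ∎

## 4 Training of the Whole Network

### 4.1 Preliminaries

**Definition 3 (Back-propagation).** A network $\Theta=(\theta^{(1)},\dots,\theta^{(m)})$ has output vector and norm
$$F(\Theta)=\frac1m\sum_\nu\phi(\theta^{(\nu)}),\qquad\|\Theta\|^2=\frac1m\sum_\nu|\theta^{(\nu)}|^2.$$
A *loss* is a convex function $R:\mathbb R^N\to[0,\infty)$ with 1-Lipschitz gradient. Back-propagation drives all units by equation 3.1 with the residual
$$r_k=-\nabla R(F_k),\qquad F_k=F(\Theta_k).$$
We write this step as $\Theta_{k+1}=\Theta_k+\eta G_k$.

This is the mean-field scaling. After dividing the parameters by $\sqrt m$, it becomes ordinary gradient descent with step $\eta$ on the network without the factor $1/m$.

In this section we assume that $B\ge10$, $T\ge B^{30}$, $\eta\le T^{-2}$ and
$$\|\Theta_0\|^2\le B,\qquad R(F_0)\le B.\tag{4.1}$$
About the units we use only that $\phi$ is 2-homogeneous and that $\nabla(r\cdot\phi)$ is $B|r|$-Lipschitz for every $r$. For rounded ReLUs this follows from equations 2.3 and 3.3. These properties imply
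$$|\nabla(r\cdot\phi)(\theta)|\le B|r||\theta|,\qquad|r\cdot\phi(\theta)|\le\tfrac12B|r||\theta|^2.\tag{4.2}$$

**Lemma 3.** *For $k\eta\le3T$, the loss is nonincreasing and*
$$|r_k|\le B,\qquad\eta\sum_{l<k}\|G_l\|^2\le2B,\qquad\|\Theta_k\|^2\le14BT.$$

*Proof.* Suppose this holds up to step $k$. By equation 4.2 and the Cauchy–Schwarz inequality, $|F_{k+1}-F_k|\le2B\eta\|\Theta_k\|\|G_k\|$. Taylor's formula gives
$$\bigl|r_k\cdot(F_{k+1}-F_k)-\eta\|G_k\|^2\bigr|\le\tfrac12B^2\eta^2\|G_k\|^2.\tag{4.3}$$
Hence
$$R(F_{k+1})\le R(F_k)-\eta\|G_k\|^2\bigl(1-\tfrac12B^2\eta-28B^3T\eta\bigr)\le R(F_k)-\tfrac12\eta\|G_k\|^2.$$
Summing gives the second bound at step $k+1$. The first follows from $|\nabla R|^2\le2R$. The third follows from $\|\Theta_{k+1}\|\le\sqrt B+\sqrt{2B(k+1)\eta}$. ∎

The norm of the network may grow with $T$. The next bound does not, and this is what makes the training time polynomial.

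**Lemma 4.** *Let $\Delta_k=|r_{k+1}-r_k|$. Summing over all $k$ with $(k+1)\eta\le3T$, we have $\sum_k\Delta_k^2\le2B^5\eta$.*

*Proof.* Since $R$ is convex with 1-Lipschitz gradient,
$$\Delta_k^2\le(r_k-r_{k+1})\cdot(F_{k+1}-F_k).$$
Taylor's formula at $\Theta_{k+1}$ gives
$$r_{k+1}\cdot(F_{k+1}-F_k)\ge\eta\langle G_{k+1},G_k\rangle-\tfrac12B^2\eta^2\|G_k\|^2.$$
Combining these with equation 4.3,
$$\Delta_k^2\le\tfrac\eta2\bigl(\|G_k\|^2-\|G_{k+1}\|^2+\|G_{k+1}-G_k\|^2\bigr)+B^2\eta^2\|G_k\|^2.$$
Also $\|G_{k+1}-G_k\|\le B^2\eta\|G_k\|+B\Delta_k\|\Theta_k\|$. By lemma 3,
$$\tfrac\eta2\|G_{k+1}-G_k\|^2\le B^2\eta^2\|G_k\|^2+\tfrac12\Delta_k^2.$$
Therefore
$$\Delta_k^2/\eta\le\|G_k\|^2-\|G_{k+1}\|^2+4B^2\eta\|G_k\|^2.$$
The sum of the right side is at most $\|G_0\|^2+8B^3\le B^5+8B^3\le2B^5$. ∎

**Lemma 5.** *Let $\Phi=r\cdot\phi$ with $|r|\le B$. Suppose that $\theta\ne0$ and $g=\Phi(\theta)/|\theta|^2\ge0$. Then $\theta^+=\theta+\eta\nabla\Phi(\theta)$ satisfies*
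$$|\theta^+|^2\ge(1+4\eta g)|\theta|^2,\qquad\Phi(\theta^+)/|\theta^+|^2\ge g-B^6\eta^2.$$

*Proof.* Take $|\theta|=1$ and put $a=\nabla\Phi(\theta)$. Homogeneity gives $\theta\cdot a=2g$, so $|\theta^+|^2=1+4\eta g+\eta^2|a|^2$. Since $2g\le|a|\le B^2$,
$$\Phi(\theta^+)-g|\theta^+|^2\ge\eta(|a|^2-4g^2)-\eta^2|a|^2(\tfrac12B^2+g)\ge-B^6\eta^2.$$
Divide by $|\theta^+|^2\ge1$. ∎

### 4.2 Basic Principle

**Theorem 1 (Principle of reserve units).** *Under the assumptions of section 4.1, let $0<\mu\le1$ satisfy*
$$T\ge B^{30}\log^2(T^2/\mu).\tag{4.4}$$
*Suppose that, for every $i$ and every $P$ with $0<|P|\le2BT$, the reserve units for $(i,P)$ contribute at least $\mu$ to $\|\Theta_0\|^2$. Then, at step $K=\lceil T/\eta\rceil$,*
$$R(F_K)\le R(y)+1/B\qquad\text{for every }y\in\mathbb R^N\text{ with }|y|_1\le B.\tag{4.5}$$

*Proof.* Suppose that equation 4.5 fails for some $y$.

**Step 1: some accumulated residual is large.** By monotonicity and convexity, $r_k\cdot(y-F_k)>1/B$ for all $k<K$. By homogeneity,
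$$\|\Theta_{k+1}\|^2-\|\Theta_k\|^2=4\eta\,r_k\cdot F_k+\eta^2\|G_k\|^2.$$
Lemma 3 then gives $\eta\sum_{k<K}r_k\cdot F_k\ge-B$. Hence $\rho_K\cdot y\ge T/B-B$, and for some $i$,
$$|\rho_{K,i}|\ge T/(2B^2).$$

**Step 2: it sets many records.** Call $k<K$ a *record* if $|\rho_{k+1,i}|>\max_{l\le k}|\rho_{l,i}|$. At a record, $r_{k,i}$ has the sign of $\rho_{k+1,i}$, and the running maximum rises by at most $\eta|r_{k,i}|$.

Call the record *fast* if $|r_{k,i}|\ge1/(8B^2)$. The other records raise the maximum by at most $T/(4B^2)$ in total. So there are at least $T/(4B^3\eta)$ fast records.

**Step 3: one fast record is followed by a quiet period.** Put
$$W=8B^3\log(T^2/\mu),\qquad\ell=\lceil W/\eta\rceil,\qquad V_k=\sum_{l=k}^{k+\ell}\Delta_l.$$
Equation 4.4 gives $W\le\sqrt T$, so all steps used below occur before time $3T$. By the Cauchy–Schwarz inequality and lemma 4,
$$\sum_{k<K}V_k^2\le(\ell+1)^2\cdot2B^5\eta\le8W^2B^5/\eta.$$
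Some fast record $k$ therefore has $V_k^2\le32W^2B^8/T$. By equation 4.4, $V_k\le46B^{-8}$.

**Step 4: the reserve units grow.** The sequence $r_0,\dots,r_k$ reaches the level $P=\rho_{k+1,i}$ at $x_i$, and $0<|P|\le2BT$. By equation 3.2, each nonzero reserve unit for $(i,P)$ satisfies
$$r_k\cdot\phi(\theta_{k+1})\ge|\theta_{k+1}|^2/(8B^3).$$
Let $g_l=r_l\cdot\phi(\theta_l)/|\theta_l|^2$. Replacing $r_l$ by $r_{l+1}$ lowers this quotient by at most $B\Delta_l/2$. By lemma 5, a gradient step lowers it by at most $B^6\eta^2$. Inductively, for $k+1\le l\le k+\ell$,
$$g_l\ge\frac1{8B^3}-\frac{BV_k}2-\ell B^6\eta^2\ge\frac1{16B^3}.$$
By lemma 5, these $\ell$ steps multiply the squared norm of the unit by at least
$$\Bigl(1+\frac{\eta}{4B^3}\Bigr)^\ell\ge e^{W/(8B^3)}=T^2/\mu.$$
These units contribute at least $\mu/B$ to $\|\Theta_{k+1}\|^2$. Hence
$$\|\Theta_{k+1+\ell}\|^2\ge T^2/B>14BT,$$
which contradicts lemma 3. ∎

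## 5 Polynomial Width and Time

### 5.1 Exposed Inputs

**Definition 4 (Exposed inputs).** The inputs are *$\gamma$-exposed* if, for $w\sim\mathcal N(0,I_n)$ and every $i$,
$$\Pr\bigl(w\cdot x_j\le w\cdot x_i-\gamma\text{ for all }j\ne i\bigr)\ge\gamma.$$

This holds for some $\gamma>0$ exactly when the inputs are distinct vertices of their convex hull.

**Proposition 2.** *Let $N,n\ge2$.*

*(a) Unit vectors with pairwise distances at least $\Delta\in(0,1]$ are $\gamma$-exposed with*
$$\gamma=\max\bigl\{N^{-C/\Delta^2},\ (c\Delta/\sqrt n)^n\bigr\}.$$

*(b) If $n\ge3$ and $0<\delta<1$, independent uniform points of the unit sphere are $\delta/(32N^2)$-exposed with probability at least $1-\delta$.*

*Proof.* (a) Write $w=gx_i+w_\perp$ with $w_\perp\perp x_i$, and put $d_j=|x_i-x_j|$. Then
$$w\cdot(x_i-x_j)=gd_j^2/2+w_\perp\cdot(x_i-x_j).$$
With probability at least $1/2$, the last term is at least $-d_j\sqrt{2\log 2N}$ for all $j$. Independently, $g\ge2(1+\sqrt{2\log2N})/\Delta$ with probability at least $N^{-C/\Delta^2}$. On these events all gaps are at least $\Delta$, which gives the first value of $\gamma$.

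For the second value, use the event $\{g\ge1,\ |w_\perp|\le\Delta/4\}$. It has probability at least $(c\Delta/\sqrt n)^n$, and on it all gaps are at least $\Delta^2/4$.

(b) Put $\kappa=\delta/(8N^2)$. Choose $h>h'$ so that the caps $\{x\cdot e\ge h\}$ and $\{x\cdot e\ge h'\}$, for a unit vector $e$, have measures $\kappa$ and $2\kappa$. The density of $x\cdot e$ is at most $\sqrt n$, so $h-h'\ge\kappa/\sqrt n$.

Fix $x_i$. Call a direction $e$ with $e\cdot x_i\ge h$ *good* if $e\cdot x_j<h'$ for all $j\ne i$. Each such direction fails to be good with probability at most $2N\kappa$. By Markov's inequality, the good directions have measure at least $\kappa/2$, except with probability $4N\kappa$. A union bound over $i$ costs at most $\delta$.

Independently of its direction, $w$ has length at least $\sqrt n/2$ with probability at least $1/2$. So all gaps are at least $\kappa/2$ with probability at least $\kappa/4$. ∎

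**Example.** Any set of distinct inputs in the unit ball falls under (a) after the coordinate $\sqrt{1-|x|^2}$ is appended. In fixed dimension, $1/\gamma$ is then polynomial in the inverse separation.

### 5.2 Random Initialization

**Theorem 2 (Polynomial training from small initialization).** *Let the inputs be $\gamma$-exposed, let $0<s\le10^{-4}\gamma^2/n$, and let $0<\alpha,\delta\le1$. Choose*
$$B\ge C_0N/s^2,\qquad T=B^{40}\log^2(e/\alpha),\qquad m\ge T^{53}\log(2/\delta).$$
*Draw all parameters of $m$ rounded ReLUs independently from $\mathcal N(0,\alpha^2)$. With probability at least $1-\delta$, the following holds simultaneously for every loss with $R(0)\le B/4$ and every step size $0<\eta\le T^{-100}$. After $K=\lceil T/\eta\rceil$ steps of back-propagation,*
$$R(F_K)\le\min_{|y|_1\le B}R(y)+\frac1B.$$

*Proof.* Fix $i$ and $Q\in[0,2BT]$. Let $\mathcal O$ be the union of the open balls of proposition 1, over all $(\lambda,w)$ that isolate $x_i$. We first bound its standard Gaussian measure.

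Each of the events $|w|>A$ and $|w\cdot x_i|>\sqrt{2\log(8/\gamma)}$ has probability at most $\gamma/4$. So, with probability at least $c\gamma$, the pair $(\lambda,w)$ isolates $x_i$ and $|w\cdot x_i|\le\sqrt{2\log(8/\gamma)}$. For such a pair, the section of $\mathcal O$ in the variable $b$ contains an interval of length $2T^{-50}$ on which
$$|b|\le\sqrt{2\log(8/\gamma)}+1.$$
The Gaussian density there is at least $c\gamma^2$. Hence $\mathcal O$ has measure at least $c\gamma^3T^{-50}\ge T^{-51}$. The same holds for its reflection in $\lambda$.

Let $Q$ run through the multiples of $\gamma/100$ in $[0,2BT]$. With all $i$ and both signs, this gives at most $T^2$ sets. By Chernoff's bound, each contains at least $mT^{-51}/2$ of the vectors $\theta^{(\nu)}/\alpha$, except with total probability
$$T^2\exp(-mT^{-51}/8)\le\delta/2.$$
All points of these sets have norm at least $1/2$. By proposition 1, the hypothesis of theorem 1 on reserve units holds with $\mu=\alpha^2T^{-52}$.

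Equation 4.4 holds because
$$\log(T^2/\mu)\le2300\,\log(e/\alpha)\log B\le B^5\log(e/\alpha).$$
Finally, $\|\Theta_0\|^2\le2(n+2)$ except with probability $e^{-m/8}\le\delta/2$. In that case
$$R(F_0)\le2R(0)+|F_0|^2\le B/2+4N(n+2)^2\le B.$$
Thus equation 4.1 holds, and theorem 1 applies. ∎

**Corollary 1 (Arbitrary labels).** *Let the inputs be $\gamma$-exposed, $s=10^{-4}\gamma^2/n$ and $0<\varepsilon\le1$. Consider the square loss $\frac12|F-y|^2$ with $|y_i|\le1$, or the logistic loss $\sum_i\log(1+e^{-y_iF_i})$ with $y_i=\pm1$. With probability at least $1-\delta$, back-propagation reaches loss at most $\varepsilon$ with a width and a number of steps polynomial in*
$$N,\quad n,\quad1/\gamma,\quad1/\varepsilon,\quad\log(1/\alpha),\quad\log(1/\delta).$$

*Proof.* Take $B=C_0N^2/(s^2\varepsilon)$ and $\eta=T^{-100}$. Compare with the vector $y$ for the square loss, and with $y\log(2N/\varepsilon)$ for the logistic loss. ∎

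**Remark.** This training is not lazy. For the square loss with labels $\pm1$, a loss below $1/8$ forces $\|\Theta_K\|^2\ge|F_{K,1}|\ge1/2$, whereas $\|\Theta_0\|^2\le2(n+2)\alpha^2$. The parameters grow by a factor of order at least $1/(\alpha\sqrt n)$, and $\alpha$ may be exponentially small.

**Corollary 2 (Gradient flow and infinite width).** *Theorem 2 holds for gradient flow at time $T$. At infinite width, for the square loss with $|y_i|\le1$,*
$$R(F_t)\le\bigl(\log^2(e/\alpha)/t\bigr)^{1/40}\qquad\text{for all }t\ge(C_0N/s^2)^{40}\log^2(e/\alpha).$$

*Proof.* The map $\Theta\mapsto G$ is Lipschitz on bounded sets, so the iterates converge to the flow as $\eta\to0$. The event in theorem 2 does not depend on $\eta$.

At infinite width, $\Theta$ is a square-integrable function of the Gaussian initial parameter, and averages over units become expectations. Section 4 is unchanged, and the measure estimate for $\mathcal O$ gives the same $\mu$. Take $B=(t/\log^2(e/\alpha))^{1/40}$. ∎

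### 5.3 Deterministic Initialization

Reserve units can also be placed by hand. The bounds are then polynomial in the dimension and the inverse separation together.

**Theorem 3 (Deterministic control of training).** *Let the inputs be unit vectors with pairwise distances at least $\Delta\in(0,1]$. Put $\gamma=\Delta^2/2$, take $s$, $B$ and $\alpha$ as in theorem 2, and let $T=B^{40}\log^2(em_0/\alpha)$ for an integer $m_0\ge1$. There is a list of at most $T^2$ units of the form $\alpha(\pm1,x_i,b)$, independent of the labels, with the following property. If $\Theta_0$ consists of this list and any $m_0$ other units of norm at most $2$, then equation 4.5 holds for every loss with $R(0)\le B/4$ and every $\eta\le T^{-100}$.*

*Proof.* The pair $(1,x_i)$ isolates $x_i$. For each $i$ and each multiple $Q$ of $\gamma/100$ in $[0,2BT]$, take the bias from lemma 2 and include both signs of the output weight.

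By proposition 1, the hypothesis of theorem 1 on reserve units holds with $\mu=\alpha^2/(m_0+T^2)$. This is at least $(\alpha/m_0)^2T^{-52}$. Since $\|\Theta_0\|^2\le4$, equations 4.1 and 4.4 follow as in theorem 2. ∎

## 6 Necessity of Rounding

Now use the sharp unit $\lambda\sigma(z_i)$. Its gradient flow is
$$\dot\lambda=\sum_ir_i\sigma(z_i),\qquad\dot v=\lambda\sum_{i:\,z_i>0}r_i\,(x_i,1).\tag{6.1}$$
As in back-propagation with $\sigma'(0)=0$, a unit with all $z_i\le0$ is *dead* and never moves again. Each unit conserves $\lambda^2-|v|^2$.

Take the inputs $\pm e_1/2$ with label $5/2$ and $\pm e_2/2$ with label $3/2$. Use the Huber loss $R(F)=\sum_iL(F_i-y_i)$, where $L(u)=u^2/2$ for $|u|\le1$ and $L(u)=|u|-1/2$ otherwise. By corollary 2, rounded ReLUs reach any fixed accuracy on these data with width and time polynomial in $\log(1/\alpha)$.

**Theorem 4 (Failure of the sharp kink).** *There are absolute constants $c,C>0$ with the following property. Let $\alpha$ be sufficiently small, let $m\le\alpha^{-c}$, and draw all parameters independently from $\mathcal N(0,\alpha^2)$. With probability at least $1-C\alpha^c$, the flow of equation 6.1 has loss at least $1/2$ for all $t\le\alpha^{-1/10}$.*

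*Proof.* **Step 1: every unit dies or becomes active on all inputs.** While all $|F_i|\le1/2$, the residual is $(1,1,1,1)$. The units then move independently, and we may divide their parameters by $\alpha$.

Let $Z=\max_iz_i$, and let $k$ be the number of positive $z_i$. While $Z>0$,
$$Z\le\dot\lambda\le4Z,\qquad\dot b=k\lambda,\qquad|\dot w|\le|\dot b|,\qquad\dot z_i=(k+c_i)\lambda,\tag{6.2}$$
where $c_i\in\{0,\pm1/4\}$ depends only on which inputs are active.

While $\lambda<0$, all $z_i$ decrease. The vector $v$ follows a polygonal path that is determined by its initial value and ends where $Z=0$. Along this path, $d(\lambda^2)/dZ$ depends only on $v$ and lies in $[0,11Z]$. Integrating from the end of the path, we find that $\lambda^2-E(v)$ is constant, for a function with $0\le E(v)\le6Z^2$. Put $E=0$ when $Z\le0$.

For a small $\iota>0$, call a unit *regular* if initially
$$|\theta|\le1/\iota,\qquad|\lambda|\ge\iota,\qquad|\lambda^2-E(v)|\ge\iota^2.$$
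Conditioning on $v$ for the last inequality shows that a unit is regular with probability at least $1-C\iota$.

Consider a regular unit. While $\lambda<0<Z$, we have $|\lambda|+Z\ge\iota/3$. By equation 6.2, this sum decays exponentially at rate at least $3/4$. So within time $C\log(1/\iota)$ the unit either dies or reaches $\lambda=0$ with $Z\ge\iota/3$. Once $\lambda\ge0$ and $Z>0$, the sum $\lambda+Z$ grows exponentially at rate at least $3/4$.

The vector $w$ moves only while some but not all inputs are active. In each of the two phases, every $z_i$ is monotone with $|\dot z_i|\ge\frac34|\dot b|$. Hence $|w|\le C/\iota$ throughout.

Using the conservation law, at a time $t_0=C\log(1/\iota)$ every living regular unit satisfies
$$\lambda>0,\qquad b\ge10|w|,\qquad b^2\ge100\,\bigl|\lambda^2-|v|^2\bigr|.\tag{6.3}$$
In the original scale, its norm up to that time is at most $\alpha\iota^{-C_1}$ for an absolute constant $C_1$.

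Take $\iota=\alpha^{1/(10C_1)}$ and $c=1/(20C_1)$. Then all units are regular with probability at least $1-C\alpha^c$. Their norms stay below $\alpha^{0.9}$ until $t_0$, which justifies the constant residual.

**Step 2: the network stays affine.** Consider $t_0\le t\le\alpha^{-0.1}$, for as long as every living unit satisfies
$$|w|<b,\qquad b/2<\lambda<2b.\tag{6.4}$$
Let $\langle\cdot\rangle$ denote $1/m$ times the sum over living units. Then $F_i=p+a\cdot x_i$ with $p=\langle\lambda b\rangle$ and $a=\langle\lambda w\rangle$. With $h=\sum_ir_i$ and $g=\sum_ir_ix_i$, the flow is
$$\dot\lambda=hb+g\cdot w,\qquad\dot b=h\lambda,\qquad\dot w=\lambda g.$$

Opposite inputs have equal labels, so $g\cdot a\le0$ and $|g|\le|a|$. Thus $\langle|w|^2\rangle$ is nonincreasing. The energy identity gives $\|\Theta\|\le C(1+\sqrt t)\le C\alpha^{-0.05}$. Hence $|g|\le|a|\le C\alpha^{0.85}$.

Next, $h=h_0(p)+O(|a|)$, where $h_0$ is nonincreasing, 4-Lipschitz and zero at $p=2$. When $p\ge2$,
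$$\dot p=h\langle\lambda^2+b^2\rangle+g\cdot\langle bw\rangle\le C\alpha^{0.75}.$$
So $p\le2+C\alpha^{0.65}$ and $h\ge-C\alpha^{0.65}$.

For each living unit, it follows that $b(t')\le2b(t)$ whenever $t_0\le t'\le t$. By equation 6.3,
$$|w(t)|\le\tfrac15b(t)+C\alpha^{0.75}b(t)\le\tfrac14b(t),\qquad|\lambda^2-b^2|\le\bigl(\tfrac1{16}+\tfrac1{25}\bigr)b^2.$$
Therefore equation 6.4 persists up to time $\alpha^{-0.1}$.

An affine function has the same sum on the two pairs of opposite inputs. So $\sum_i|F_i-y_i|\ge2$, and by convexity the loss is at least $4L(1/2)=1/2$. Since the loss is nonincreasing, the bound also holds before $t_0$. ∎

## 7 Highlights for Black Box

I. **Stored units.** A random initialization contains units that are barely activated by one input and are inactive on all the others.

II. **Release.** Such a unit becomes useful when the accumulated residual at its input first reaches a level set by its bias. If the loss stays high, some accumulated residual keeps reaching new levels.

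III. **End of a plateau.** The residual is almost constant during most periods. Units released in such a period grow exponentially, which is incompatible with the loss staying high.

IV. **Role of the kink.** With a rounded kink, the supply of stored units decreases polynomially with the level. With a sharp kink, the first plateau can exhaust it.

## 8 Discussion

Theorem 2 gives a guarantee of polynomial width and time in the regime where units move far from their initial values. Theorem 3 shows that success can be ensured deterministically, without knowing the labels. The results concern training loss up to a prescribed accuracy; they say nothing about generalization or about the limit of the parameters. Two problems remain.

**Problem 1.** Is there a polynomial guarantee when some inputs lie inside the convex hull of the others and no coordinate is appended? No unit is activated by an interior input alone, so lemma 2 does not apply.

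**Problem 2.** Does theorem 2 hold for a fixed smooth activation such as softplus, or for the sharp ReLU with a width polynomial in $1/\alpha$? Lemma 4 uses the bounded Hessian of equation 2.3, which these units lack.
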